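# A short proof of local linear convergence of gradient descent for nonlinear equations with constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Hao's theorem that gradient descent (GD) with an explicit stepsize converges linearly near a zero of a nonlinear system whose Jacobian has locally constant rank. A single penalized minimization replaces the constant rank theorem and the geometry of the solution set. The proof needs only one continuous derivative and yields the sharp asymptotic rate. The original statement needs one correction: the limit is a nearby zero, and it is the prescribed zero for all nearby initial guesses exactly when the Jacobian has full column rank. The same estimate gives quadratic convergence when the Jacobian is Lipschitz and its nonzero singular values at the limit are equal.

*Keywords:* Gradient descent method; Systems of nonlinear equations; Constant rank; Convergence analysis

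## 1. Introduction

Large systems of nonlinear equations are often solved by first-order methods, which avoid the linear system in each step of Newton's method. Hao [1] studied a GD method with an explicit stepsize. The main theorem there asserts linear convergence near a zero around which the Jacobian has constant rank, and a second theorem asserts quadratic convergence if the nonzero singular values are equal. The argument uses second-order Taylor expansions and a singular value decomposition at the zero. It discards the remainders, and it does not show that the iterates stay near that zero. The same iteration had been analyzed for ill-posed problems [2,3] under a tangential cone condition, which constant rank does not imply. A block version was analyzed in [4], assuming convexity or the Polyak–Łojasiewicz (PL) inequality.

The difficulty is to show that the residual lies almost in the range of a rank-deficient Jacobian. The rigorous treatments known to us do this through the geometry of the solution set. By the constant rank theorem the zeros form a manifold, one projects onto this manifold, and one expands in the normal directions. Rebjock and Boumal [5] obtain the PL inequality by this route. Closest to our work, Chang, Hao and Liu [6] use it to prove linear convergence of GD, and of a preconditioned variant, with small fixed stepsizes. Their Lemma 4 bounds the part of the residual outside the range of the Jacobian. Zeng's analysis of Newton's method [7] also uses nearest points on the solution manifold. These arguments assume more than one continuous derivative.

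In this paper, we settle the difficult step in a few lines by minimizing one penalty function over a ball. The proof uses no constant rank or implicit function theorem, no property of the solution set, and no second derivative. It covers every rank and every shape of the system, and its one-step estimate also gives the quadratic convergence. The penalty is adapted from McShane's proof of the Lagrange multiplier rule [8]; we have not seen it used for the present purpose. The other ingredients are known. The splitting of the residual along the range of the Jacobian appears in [6], the rate is Kantorovich's rate for linear problems [9], and the summation of step lengths goes back at least to Polyak [10].

## 2. The problem setup and gradient descent method

Let $F$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^m$, with Jacobian $J(x)$ and singular values $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$. Norms are Euclidean for vectors and spectral for matrices. Writing $F=F(x)$ and $J=J(x)$, the GD step of [1] for solving $F(x)=0$ is

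$$
x^+=x-\eta p,\qquad p=J^TF,\qquad v=Jp,\qquad \eta=\frac{v^TF}{v^Tv}, \tag{1}
$$

and $x^{k+1}=(x^k)^+$. At a zero of $F$ we set $\eta=0$. Elsewhere the step is defined if $v\neq0$. Since $\eta v$ is the orthogonal projection of $F$ onto the span of $v$, we have

$$
\|\eta v\|\le\|F\|\qquad\text{and}\qquad \|F-\eta v\|\le\|F-\tau v\|\quad\text{for all }\tau\in\mathbb R. \tag{2}
$$

### 2.1. Which zero is the limit?

Theorem 1 of [1] says that iterates starting near a zero $x^*$ converge to $x^*$ itself. This cannot hold literally if the rank $r$ is less than $n$. For $F(x_1,x_2)=x_1$ and $x^*=0$, the method moves from $(a,b)$ to $(0,b)$ and stops. What is derived in [1, Eq. (19)] is a contraction of the residual. We prove such a contraction, together with linear convergence of the iterates to a zero $x^\infty$, which equals $x^*$ when $r=n$. The remark in Section 3 shows that the literal statement fails for every system with $r<n$.

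## 3. Convergence analysis

We prove two theorems, the first on linear convergence and the second on quadratic convergence. We assume $r\ge1$, since for $r=0$ the map $F$ vanishes near $x^*$.

**Theorem 1.** *Let $F$ be $C^1$, and let $J$ have constant rank $r$ in a neighborhood of a zero $x^*$. Fix $q$ with*

$$
\rho_*:=\frac{\sigma_1(x^*)^2-\sigma_r(x^*)^2}{\sigma_1(x^*)^2+\sigma_r(x^*)^2}<q<1 .
$$

*There is a constant $C$ such that, for every $x^0$ close enough to $x^*$, the GD iterates are well defined, converge to a zero $x^\infty$, and satisfy*

$$
\|F(x^{k+1})\|\le q\|F(x^k)\|,\qquad \|x^k-x^\infty\|\le C\|F(x^k)\|\le Cq^k\|F(x^0)\| \tag{3}
$$

*for all $k\ge 0$. If $r=n$, then $x^\infty=x^*$.*

**Proof.** Let $B$ be an open ball with center $x^*$ and radius $\delta$ whose closure lies in the given neighborhood. Put

$$
\mu=\inf_B\sigma_r,\quad L=\sup_B\sigma_1,\quad \varepsilon=\sup_{y,z\in B}\|J(y)-J(z)\|,\quad \rho=\frac{L^2-\mu^2}{L^2+\mu^2},\quad \theta=\frac{\varepsilon}{\mu-\varepsilon}.
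$$

As $\delta\to0$, continuity gives $\varepsilon\to0$, $\mu\to\sigma_r(x^*)>0$ and $\rho\to\rho_*$. Fix $\delta$ so that $\varepsilon<\mu$ and $\rho+2\theta\le q$. For $w,y,z\in B$, integrating $J$ along the segment from $z$ to $y$ gives

$$
\|F(y)-F(z)-J(w)(y-z)\|\le\varepsilon\|y-z\|. \tag{4}
$$

Since $J(w)$ has rank $r$, all its nonzero singular values are at least $\mu$, so

$$
\|J(w)h\|\ge\mu\|h\|\qquad\text{for }h\in\operatorname{range}J(w)^T. \tag{5}
$$

*Step 1: the residual is almost in the range of the Jacobian.* Fix $x\in B$, and let $Q$ be the orthogonal projector onto $(\operatorname{range}J(x))^\perp$. We claim that

$$
\|QF(x)\|\le\theta\|F(x)\|. \tag{6}
$$

For $t>0$, let $y$ be a point of the closed ball $\overline B$ that minimizes

$$
\|y-x^*\|^2+t\,\|F(y)-F(x)\|^2 .
$$

Comparison with the point $x$ shows that the minimum is less than $\delta^2$. Hence $y\in B$, and $F(y)\to F(x)$ as $t\to\infty$. The gradient vanishes at the interior minimizer $y$, so

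$$
h:=y-x^*=t\,J(y)^T\big(F(x)-F(y)\big)\in\operatorname{range}J(y)^T .
$$

Apply (4) with $z=x^*$ twice: first with $w=y$, using (5), and then with $w=x$, using $QJ(x)=0$. This gives

$$
\|F(y)\|\ge(\mu-\varepsilon)\|h\|\qquad\text{and}\qquad\|QF(y)\|\le\varepsilon\|h\| .
$$

Thus $\|QF(y)\|\le\theta\|F(y)\|$, and letting $t\to\infty$ proves (6).

*Step 2: one iteration contracts the residual.* Use the notation of (1) at $x\in B$, and take $\tau=2/(L^2+\mu^2)$. The symmetric matrix $I-\tau JJ^T$ has eigenvalues $1-\tau\sigma_i(x)^2\in[-\rho,\rho]$ on $\operatorname{range}J$, and it is the identity on the orthogonal complement. So by (6),

$$
\|F-\tau v\|=\|(I-\tau JJ^T)F\|\le(\rho+\theta)\|F\| .
$$

As $\rho+\theta<1$, we have $v\ne0$ unless $F=0$, so the step is defined. Since $\eta p\in\operatorname{range}J^T$ and $J(\eta p)=\eta v$, (2) and (5) give

$$
\|F-\eta v\|\le(\rho+\theta)\|F\|,\qquad \|x^+-x\|\le\|F\|/\mu . \tag{7}
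$$

If $x^+\in B$, then (4) and $\varepsilon/\mu\le\theta$ yield

$$
\|F(x^+)\|\le\|F-\eta v\|+\varepsilon\|x^+-x\|\le(\rho+2\theta)\|F\|\le q\|F\| . \tag{8}
$$

*Step 3: summation.* Let $C=1/(\mu(1-q))$, and take $x^0$ so close to $x^*$ that $\|x^0-x^*\|+C\|F(x^0)\|<\delta$. If $x^0,\dots,x^k\in B$, then (7) and (8) give

$$
\|x^{k+1}-x^0\|\le\sum_{j=0}^k\|x^{j+1}-x^j\|\le\frac1\mu\sum_{j=0}^kq^j\|F(x^0)\|\le C\|F(x^0)\|,
$$

so $x^{k+1}\in B$. By induction, (8) holds at every step, and the step lengths are summable. The iterates therefore converge to a zero $x^\infty\in B$, and summing the step lengths from index $k$ onward gives (3). If $r=n$, then (5) holds for all $h$, and (4) gives $0=\|F(x^\infty)\|\ge(\mu-\varepsilon)\|x^\infty-x^*\|$. □

If the nonzero singular values at the limit coincide, the factor $\rho+2\theta$ in (8) tends to zero on small balls around the limit. This gives the second theorem, in which $J^\dagger$ is the Moore–Penrose inverse.

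**Theorem 2.** *For a sequence as in Theorem 1, suppose that $J$ is Lipschitz near $x^\infty$ and that $\sigma_1(x^\infty)=\sigma_r(x^\infty)$. Put $e_k=\|x^k-x^\infty\|$. Then the convergence is quadratic, and the GD step equals the Newton step up to a quadratic term:*

$$
e_{k+1}=O(e_k^2),\qquad x^{k+1}=x^k-J(x^k)^\dagger F(x^k)+O(e_k^2).
$$

**Proof.** We may assume that $e_k>0$ for all $k$, since otherwise the iteration stops at $x^\infty$. We have $\|F(x^k)\|\le Le_k$. By (7), both $x^k$ and $x^{k+1}$ lie in the open ball $B_k$ with center $x^\infty$ and radius $(2+L/\mu)e_k$. For large $k$ we have $B_k\subset B$, so Steps 1 and 2 apply with $x^\infty$ and $B_k$ in place of $x^*$ and $B$.

Mark the constants of $B_k$ by the index $k$. Then $\mu_k\ge\mu$, and $\varepsilon_k=O(e_k)$ by the Lipschitz condition. Singular values are 1-Lipschitz functions of the matrix, so $L_k-\mu_k\le2\varepsilon_k$. Hence $\rho_k+2\theta_k=O(e_k)$, and (3) and (8) give

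$$
e_{k+1}\le C\|F(x^{k+1})\|\le C(\rho_k+2\theta_k)Le_k=O(e_k^2).
$$

At $x=x^k$ we have $J^\dagger v=p$, so the two steps differ by $J^\dagger F-\eta p=J^\dagger(F-\eta v)$. By (7), this vector has norm at most $(\rho_k+\theta_k)Le_k/\mu=O(e_k^2)$. □

**Remark.**

- *The rate.* With $\kappa=\sigma_1(x^*)^2/\sigma_r(x^*)^2$, the factor for the residual in [1, Eq. (19)] is $(1-\kappa^{-4})^{1/2}$. If $\kappa>1$, this is an admissible $q$ in Theorem 1, because $1-\rho_*^2=4\kappa/(\kappa+1)^2\ge\kappa^{-1}>\kappa^{-4}$. If $\kappa=1$, that estimate holds only up to the discarded remainders, and Theorem 1 allows every $q\in(0,1)$.

- *The error also contracts at every step.* This follows from the usual monotonicity computation (cf. [2,3]). Choose $\delta$ so small that also $\varepsilon C\le1/4$. At $x=x^k$ with $F\ne0$, put $E=x^k-x^\infty$. By (3) and (4), $\|F-JE\|\le\|F\|/4$, so $p^TE=F^TJE\ge\frac34\|F\|^2$. Moreover, $\eta\|p\|^2=\|\eta v\|^2\le\|F\|^2$ and $\eta=\|p\|^2/\|Jp\|^2\ge L^{-2}$. Therefore
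$$
\|x^{k+1}-x^\infty\|^2=\|E-\eta p\|^2\le\|E\|^2-\frac\eta2\|F\|^2\le\Big(1-\frac1{2L^2C^2}\Big)\|E\|^2 .
$$

- *The limit.* By (3), $\|x^\infty-x^*\|\le(1+CL)\|x^0-x^*\|$. If $r<n$, take $x^0=x^*+su$ with a unit vector $u\in\ker J(x^*)$. Then $\|x^\infty-x^0\|\le C\|F(x^0)\|=o(s)$, so $x^\infty\ne x^*$ for small $s>0$. The correction in Section 2.1 is thus necessary whenever $r<n$.

- *The hypothesis of Theorem 2.* In [1], the singular values are assumed equal at $x^*$. This implies our hypothesis on singular values when $r=n$ or $r=1$, which are the cases used in the examples of [1]. For $1<r<n$ it does not suffice, as Section 4.2 shows. We read the "equivalence" with Newton's method in [1] as agreement of the steps up to a quadratic term.

## 4. Examples

Two exactly solvable examples show that the rate in Theorem 1 is sharp and that the hypothesis of Theorem 2 cannot be moved to $x^*$.

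### 4.1. An example with the sharp rate

This is the classical zigzag of steepest descent [11]. Let $F(x_1,x_2)=(x_1,gx_2)^T$ with a constant $g>1$, so that $\rho_*=(g^2-1)/(g^2+1)$. If $F(x)$ is a nonzero multiple of $(g,\pm1)^T$, then (1) gives

$$
\eta=\frac{2}{1+g^2},\qquad x^+=\rho_*\,(x_1,-x_2)^T .
$$

The new residual has the same form. Both the residual and the error therefore shrink by exactly $\rho_*$ at each step, and no $q<\rho_*$ is possible in (3).

### 4.2. An example with positive dimensional solutions

Let

$$
F(x_1,x_2,x_3)=\big(x_1,\;g(x_3)x_2\big)^T,\qquad g(s)=1+e^{-1/s^2}\sin^2(1/s),\quad g(0)=1 .
$$

This map is smooth, its Jacobian has rank $2$ everywhere, and both singular values at $x^*=0$ equal $1$. The function $g$ has local maxima at points $s_j\to0$, with $g(s_j)>1$. Since $g'(s_j)=0$, the iteration preserves the plane $x_3=s_j$ and reduces there to the iteration of Section 4.1. Hence there are initial guesses arbitrarily close to $x^*$ from which the convergence is linear and no faster.

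## 5. Conclusions

For a $C^1$ system whose Jacobian has constant rank near a zero, local linear convergence of the GD method follows from one penalized minimization, the projection property of the stepsize, and a geometric series. The same estimate on shrinking balls gives quadratic convergence when the Jacobian is Lipschitz and its nonzero singular values at the limit are equal. Inequality (6) does not involve the stepsize, so it may also shorten the analysis of other methods for rank-deficient systems.

## References

[1] W. Hao, A gradient descent method for solving a system of nonlinear equations, Appl. Math. Lett. 112 (2021) 106739.

[2] A. Neubauer, O. Scherzer, A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems, Z. Anal. Anwend. 14 (2) (1995) 369–377.

[3] O. Scherzer, A convergence analysis of a method of steepest descent and a two-step algorithm for nonlinear ill-posed problems, Numer. Funct. Anal. Optim. 17 (1–2) (1996) 197–214.

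[4] N. Jiang, W. Bao, L. Xing, W. Li, A stochastic column-block gradient descent method for solving nonlinear systems of equations, 2025, arXiv:2507.13855.

[5] Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, 2023, arXiv:2303.00096.

[6] Z. Chang, W. Hao, N. Liu, SVD-preconditioned gradient descent method for solving nonlinear least squares problems, 2026, arXiv:2602.09057.

[7] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, 2021, arXiv:2101.09180.

[8] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (8) (1973) 922–925.

[9] L.V. Kantorovich, Functional analysis and applied mathematics, Uspekhi Mat. Nauk 3 (6) (1948) 89–185.

[10] B.T. Polyak, Gradient methods for the minimisation of functionals, USSR Comput. Math. Math. Phys. 3 (4) (1963) 864–878.

[11] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.
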